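# Minimum-cost single-source $b$-splittable flow with asymptotically optimal rounding error

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single-source flow is *$b$-splittable* if every commodity uses at most $b$ paths. We ask how closely such a flow can follow a given acyclic fractional flow without costing more. Kolliopoulos studied $b=2$, and Kumar and Swamy recently showed that in this case an additive error of $d_{\max}$, the largest demand, suffices on every edge. Their result implies error $d_{\max}/\lfloor b/2\rfloor$ in general. We improve this for every $b\ge3$: the error is at most $\frac35d_{\max}$ for three paths and $(1/b+O(\log b/b^2))\,d_{\max}$ for $b$ paths. The leading term is optimal. When no capacity is below $d_{\max}$, we also improve the best cost-preserving approximation ratio for congestion for every $b\ge3$.

For $b=2$ we do not improve the worst-case constants, but we strengthen the additive bound on edges that lead only to small demands. Finally, for every $b\ge2$, we show that the overload $d_{\max}/b$, which is attainable without costs, is not always attainable with them.

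*Keywords:* Approximation algorithms; Graph algorithms; Minimum-cost flow; Splittable flow; Unsplittable flow

## 1. Introduction

An instance of the *single-source unsplittable flow* problem (UFP) consists of a directed graph $G=(V,E)$ with capacities $u_e>0$ and costs $c_e\ge0$, a budget $B$, a source $s$, and $k$ commodities. Commodity $i$ has a sink $t_i$ and a demand $d_i>0$. A *fractional flow* $f$ sends $d_i$ units from $s$ to $t_i$ for every $i$, at cost $c(f)=\sum_e c_ef_e$. It is *unsplittable* if each commodity travels on one path. Its *congestion* is the least $\alpha\ge1$ with $f_e\le\alpha u_e$ for all $e$. We write $d_{\max}=\max_i d_i$. The *no-bottleneck assumption* says that $u_e\ge d_{\max}$ for all $e$; we use it only where stated.

A flow is *$b$-splittable* if each commodity travels on at most $b$ paths, which may overlap and may carry unequal amounts. A *$(\rho,1)$-approximation* is a polynomial-time algorithm that respects the budget and has congestion at most $\rho$ times the least congestion possible within the budget. Our algorithms round a fractional flow $f^0$, so their guarantees hold against the unsplittable, the $b$-splittable and the fractional optimum alike.

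Kleinberg [5] initiated the study of UFP, and Baier, Köhler and Skutella [1] that of $b$-splittable flows. Dinitz, Garg and Goemans [2] showed how to make a flow unsplittable while adding at most $d_{\max}$ to each edge, with no control of the cost. Cutting every demand into $b$ equal parts first gives a $b$-splittable flow with overload $d_{\max}/b$. Building on work of Kolliopoulos and Stein [7], Skutella [12] obtained a $(3,1)$-approximation for UFP under the no-bottleneck assumption.

Under the same assumption, Kolliopoulos [6] rounded a feasible fractional flow to a 2-splittable flow of no greater cost with $f_e\le\frac43u_e+\frac23d_{\max}$. This is a $(2,1)$-approximation. There have been two incomparable improvements, both of which preserve the cost.

- Salazar and Skutella [11] achieved $f_e\le\frac{2b}{2b-1}f^0_e+\frac1b d_{\max}$ with $b$ paths. The resulting ratio is $1+\frac1b+\frac1{2b-1}$, which is $11/6$ for $b=2$.
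- Kumar and Swamy [8] achieved $|f_e-f^0_e|\le d_{\max}$ with two paths, for acyclic $f^0$. Cutting every demand into $\lfloor b/2\rfloor$ equal parts first gives error $d_{\max}/\lfloor b/2\rfloor$ with $b$ paths.

To our knowledge these are the best bounds available.

On the negative side, Erlebach and Hall [3] ruled out a $(2-\varepsilon,1)$-approximation for UFP unless P = NP. Goemans conjectured that the bound of [2] can be attained without increasing the cost. Rybin [10] disproved this in 2026; see [4] for an account. His example concerns unsplittable flows and does not decide whether overload $d_{\max}/b$ is attainable with $b\ge2$ paths.

In this note we determine the leading term of the best cost-preserving error: it is $d_{\max}/b$. The main result is Theorem 2.4, and the approximation ratios are in Corollary 2.7. In the table, errors are multiples of $d_{\max}$, and ratios are under the no-bottleneck assumption.

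| $b$ | error from [8] | our error | ratio of [11] | our ratio |
|---|---|---|---|---|
| 2 | $1$ | $1$ | 1.8333 | 1.8333 |
| 3 | $1$ | $3/5$ | 1.5333 | 1.5317 |
| 4 | $1/2$ | $3/7$ | 1.3929 | 1.3766 |
| 5 | $1/2$ | $1/3$ | 1.3111 | 1.2889 |
| 8 | $1/4$ | $5/27$ | 1.1917 | 1.1694 |
| large | $\frac{2+o(1)}b$ | $\frac{1+o(1)}b$ | $1+\frac{3/2+o(1)}b$ | $1+\frac{1+o(1)}b$ |

We were unable to lower the worst-case constants for exactly two paths. We have two other results for that case. Theorem 2.5 strengthens the bound of [8] to $\min\{d_{\max},\frac{10}7D_e\}$, where $D_e$ is the largest demand downstream of $e$. Theorem 3.1 shows that overload $d_{\max}/2$, and more generally $d_{\max}/b$, cannot always be combined with cost preservation.

Our algorithms use the two-round rounding of Kumar and Swamy [8] and Skutella's removal of expensive paths [12]. Cutting demands into pieces related by powers of two goes back to [6,11]. What is new is the choice of the pieces: about $\log_2b$ of the paths are reserved for binary digits of the demand. One of the two rounding errors then becomes negligible, while the other barely grows. The lower bound adapts Rybin's gadget to paths whose flow values are not fixed in advance.

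## 2. The algorithms for $b$-splittable flow

Let $f^0$ be a fractional flow. We assume that it is *acyclic*, meaning that its support has no directed cycle. Cancelling cycles raises neither the cost nor any edge flow, so this is no restriction for upper bounds on $f_e$. We delete all edges with $f^0_e=0$. A commodity is *downstream* of an edge $e$ if its sink can then be reached from the head of $e$. All data are rational, and running times are polynomial in the input size and the number of paths allowed.

Call a collection of positive numbers *dyadic* if the ratio of any two is an integer power of 2. We need the following known result.

**Theorem 2.1** [7,9,12]. *Let $g$ be an acyclic fractional flow for commodities with dyadic demands, whose sinks may coincide. One can find in polynomial time an unsplittable flow $\hat g$ in the support of $g$ such that $c(\hat g)\le c(g)$ and, for every edge $e$, $|\hat g_e-g_e|$ is at most the largest demand downstream of $e$ (zero if there is none).*

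The theorem is usually stated with the largest demand overall. We recall the proof to justify the form above.

**Proof.** Let $\delta$ start at the smallest demand and double in each step. In step $\delta$, all remaining demands are multiples of $\delta$. By the integrality of minimum-cost flows, we can round the current flow, up or down on each edge, to multiples of $\delta$ without changing the demands or raising the cost. We then route each commodity of demand $\delta$ on a path of positive flow and subtract $\delta$ along that path.

The first rounding changes an edge by less than the smallest demand. A later rounding changes it by at most $\delta/2$, since its flow is already a multiple of $\delta/2$. The changes up to and including step $\delta$ therefore total at most $\delta$. An edge with zero flow is never changed. Once all commodities downstream of $e$ have been routed, $e$ has zero flow, because an acyclic flow decomposes into paths to the remaining sinks. $\square$

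General demands need two applications of Theorem 2.1. The following construction is that of [8], with the sizes left as parameters. Suppose that each $d_i$ is written as a sum of *pieces* and a *remainder* $r_i\ge0$, and that the pieces of all commodities together are dyadic. Suppose also that each commodity in $R=\{i:r_i>0\}$ has a *carrier* $\beta_i$ with

$$r_i\le\beta_i\le d_i, \tag{1}$$

and that the carriers are dyadic.

Decompose $f^0=\sum_if^{0,i}$, where $f^{0,i}$ sends $d_i$ units to $t_i$. The flow $g=\sum_{i\in R}(\beta_i/d_i)f^{0,i}$ satisfies $g\le f^0$ and delivers the carriers. Theorem 2.1 turns it into $\hat g=\sum_{i\in R}\beta_i\chi(P_i)$, where $\chi(P_i)$ is the incidence vector of an $s$–$t_i$ path $P_i$. Keep $r_i$ units on $P_i$, and collect everything else in

$$w=(f^0-g)+\sum_{i\in R}(\beta_i-r_i)\chi(P_i).$$

By (1), $w$ is nonnegative. It delivers $d_i-r_i$ units for commodity $i$, which is the sum of its pieces. Apply Theorem 2.1 to $w$, with each piece as a commodity of its own, to get $\hat w$. Finally set $f=\hat w+\sum_{i\in R}r_i\chi(P_i)$. Then

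$$f-f^0=(\hat g-g)+(\hat w-w),$$

and neither difference has positive cost. This proves the next lemma.

**Lemma 2.2.** *Given pieces, remainders and carriers as above, one can find in polynomial time a flow $f$ with $c(f)\le c(f^0)$ that routes every piece and every positive remainder on one path. On each edge $e$, $|f_e-f_e^0|$ is at most the largest piece plus the largest carrier among the commodities downstream of $e$.*

In [8] the largest piece and the largest carrier are equal, so the error is twice the largest piece. We will make the carriers much smaller than that piece.

The *$q$-step expansion* of $z>0$ repeatedly subtracts the largest number in $\{1,\frac12,\frac14,\dots\}$ that does not exceed what is left. It stops after $q$ steps, or earlier if nothing is left. Let $r$ be the final remainder.

A term $p<1$ exceeds everything left after it, since otherwise $2p$ would have fitted. Hence every term either equals 1, or is larger than $r$ and at least twice each later term. If $r\ge2^{-h}$, there are $q$ terms, and by induction the $l$-th term from the end is at least $\min\{1,2^{l-h}\}$. Summing gives the following.

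**Lemma 2.3.** *If the $q$-step expansion of $z$ leaves a remainder $r\ge2^{-h}$, where $h\ge0$ is an integer, then*

$$z-r\ \ge\ \sum_{l=1}^q\min\{1,2^{l-h}\}.$$

For integers $b\ge2$ and $j\ge0$ define

$$M(b,j)=\sum_{l=0}^{b-1}\min\{2^l,2^j\}.$$

This is nondecreasing in $j$, and it equals $2^j(b-j+1)-1$ for $j\le b$.

We may give each commodity its own limit $b_i\ge2$ on the number of paths. Fix $j\ge0$ and let

$$a=2^j\max_i\frac{d_i}{M(b_i,j)}.$$

Take the $(b_i-1)$-step expansion of $z=d_i/a$. Its remainder $r$ is at most $2^{-j}$. Otherwise Lemma 2.3 would give

$$z>2^{-j}+\sum_{l=1}^{b_i-1}\min\{1,2^{l-j}\}=2^{-j}M(b_i,j),$$

contrary to the choice of $a$.

Multiply the terms by $a$ to obtain the pieces of commodity $i$, and set $r_i=ar$. If $r_i>0$, let $\beta_i$ be the least number of the form $2^{-h}a$, with $h$ an integer, that is at least $r_i$. Then $\beta_i\le2^{-j}a$. The last piece also has this form, and it either equals $a$ or exceeds $r_i$. It is therefore at least $\beta_i$, and (1) holds.

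Commodity $i$ has at most $b_i-1$ pieces and one remainder. All pieces are at most $a$ and all carriers are at most $2^{-j}a$. Lemma 2.2 now gives error $(1+2^{-j})a$, which is our main result.

**Theorem 2.4.** *Given an acyclic fractional flow $f^0$ and integers $b_1,\dots,b_k\ge2$ and $0\le j\le\max_i b_i$, one can find in polynomial time a flow $f$ such that*

(i) *$f$ sends $d_i$ units to $t_i$ on at most $b_i$ paths, for $i=1,\dots,k$;*

(ii) *$|f_e-f^0_e|\le(2^j+1)\max_i d_i/M(b_i,j)$ for all $e\in E$;*

(iii) *$c(f)\le c(f^0)$.*

*In particular, for every $b\ge2$ one can find a $b$-splittable flow of no greater cost with error at most $\varepsilon_bd_{\max}$, where*

$$\varepsilon_b=\min_{0\le j\le b}\frac{2^j+1}{2^j(b-j+1)-1}.$$

The choice $j=1$ gives $\varepsilon_b\le3/(2b-1)$, which is below $1/\lfloor b/2\rfloor$ for all $b\ge3$. It also shows that error $\frac35d_{\max}$ needs a third path only for demands above $\frac35d_{\max}$; two paths suffice for the others. The choice $j=\lceil\log_2b\rceil$ gives

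$$\varepsilon_b\le\frac{1+1/b}{b-\lceil\log_2b\rceil}=\frac1b+O\!\left(\frac{\log b}{b^2}\right). \tag{2}$$

We next consider two paths. Let $D_e$ be the largest demand downstream of $e$. With the sizes used in [8], Lemma 2.2 bounds the error on $e$ by $\min\{d_{\max},2D_e\}$. Interleaving the sizes of pieces and carriers does better. Define

$$p_0=\tfrac35d_{\max},\qquad p_1=\tfrac25d_{\max},\qquad p_{h+2}=\tfrac12p_h,\qquad T_h=p_h+p_{h+1}.$$

The values $T_h/d_{\max}$ are $1,\frac7{10},\frac12,\frac7{20},\dots$. Thus $T_h\le\frac{10}7T_{h+1}$ and $p_{h+1}<p_h<T_{h+1}$ for all $h$.

If $T_{h+1}<d_i\le T_h$, give commodity $i$ a single piece, namely whichever of $p_h,p_{h+1}$ has even index. Use the other as its carrier. Both are smaller than $d_i$ and their sum is at least $d_i$, so (1) holds. The pieces are dyadic, and so are the carriers. If $T_{h+1}<D_e\le T_h$, the largest piece and the largest carrier downstream of $e$ sum to $T_h$. Lemma 2.2 therefore yields the following.

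**Theorem 2.5.** *Given an acyclic fractional flow $f^0$, one can find in polynomial time a 2-splittable flow $f$ in its support with $c(f)\le c(f^0)$ and*

$$|f_e-f^0_e|\le\min\{d_{\max},\tfrac{10}7D_e\}$$

*on every edge $e$ of that support.*

When capacities are close to $d_{\max}$, it pays to use all $b$ paths for pieces and to absorb the remainder by scaling, as in [6,11]. Fix $1\le j\le b$ and put

$$\rho=1+\frac1{M(b,j)},\qquad S=\sum_{l=1}^b\min\{1,2^{l-j}\}=\frac{M(b,j-1)}{2^{j-1}},\qquad a=\frac{d_{\max}}{\rho S}.$$

For each commodity we choose at most $b$ pieces from $\{a,a/2,a/4,\dots\}$ whose sum $n_i$ satisfies

$$n_i\le d_i\le\rho\,n_i. \tag{3}$$

Let $z=d_i/a$, so that $z\le\rho S$.

*Case 1: $z\ge S$.* Take the $b$ summands of $S$, multiplied by $a$. Then (3) is immediate.

*Case 2: $z<S$.* Take the terms of the $b$-step expansion of $z$, multiplied by $a$. By Lemma 2.3 the remainder $r$ is less than $2^{-j}$. If $r=0$, then (3) holds. Otherwise choose the integer $h\ge j+1$ with $2^{-h}\le r<2^{1-h}$. Lemma 2.3 gives

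$$\frac{z-r}r>2^{h-1}\sum_{l=1}^b\min\{1,2^{l-h}\}=M(b,h-1)\ge M(b,j),$$

and (3) follows.

We now reduce the demands from $d_i$ to $n_i$ by the method of [12]. For each $i$ in turn, take a most expensive $s$–$t_i$ path in the current support. Remove flow along it until an edge becomes empty or a total of $d_i-n_i$ has been removed for commodity $i$, and repeat as necessary. Such paths can be found in polynomial time because the support is acyclic. Each iteration empties an edge or finishes a commodity.

Let $g\le f^0$ be the resulting flow. Apply Theorem 2.1 to $g$, with the pieces as commodities, to obtain $\hat g$ with $\hat g_e\le f^0_e+a$. Multiply the flow on the paths of commodity $i$ by $d_i/n_i$, and call the result $f$. By (3),

$$f_e\le\rho\,(f^0_e+a)=\rho f^0_e+d_{\max}/S.$$

The support only shrinks during the removal. Hence no path of commodity $i$ in $\hat g$ costs more than any path removed for $i$. The scaling adds $d_i-n_i$ units for commodity $i$, exactly the amount removed, so

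$$c(f)-c(\hat g)\le c(f^0)-c(g).$$

Since $c(\hat g)\le c(g)$, we have proved the following.

**Theorem 2.6.** *Given a fractional flow $f^0$ and integers $b\ge2$ and $1\le j\le b$, one can find in polynomial time a $b$-splittable flow $f$ with $c(f)\le c(f^0)$ and*

$$f_e\le\Big(1+\frac1{M(b,j)}\Big)f^0_e+\frac{2^{j-1}}{M(b,j-1)}\,d_{\max}\qquad\text{for all }e\in E.$$

The case $j=1$ is the bound of [11].

**Corollary 2.7.** *Under the no-bottleneck assumption, for every $b\ge3$ there is a $(\rho_b,1)$-approximation for congestion and cost with $b$ paths per commodity, where $\rho_3=193/126$ and*

$$\rho_b=\min_{1\le j\le b}\Big(1+\frac1{M(b,j)}+\frac{2^{j-1}}{M(b,j-1)}\Big)\qquad\text{for }b\ge4.$$

*These ratios satisfy $\rho_b<1+\frac1b+\frac1{2b-1}$ and $\rho_b\le1+\frac1b+O(\log b/b^2)$.*

**Proof.** By linear programming, find a fractional flow $f^0$ of least congestion $\alpha\ge1$ within the budget. Fix an edge $e$ and put $U=\alpha u_e$. Both $f_e^0$ and $d_{\max}$ are at most $U$, so Theorem 2.6 gives the ratio for $b\ge4$.

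For $j=2$ that ratio is $1+\frac1{4b-5}+\frac2{2b-1}$. It is below $1+\frac1b+\frac1{2b-1}$ exactly when $2b^2-8b+5>0$, which holds for $b\ge4$. For the asymptotic bound take $j=\lceil\log_2b\rceil+1$, use $M(b,j)\ge M(b,j-1)$, and estimate as in (2).

For $b=3$, scale so that $d_{\max}=1$ and run the algorithm with $j=1$. Then $\rho=6/5$ and $a=5/18$. If $U\ge10/9$, we get $f_e\le\frac65U+\frac13\le\frac32U$.

Suppose that $U<10/9$. A commodity with $d_i/a\ge5/2$ has only pieces of sizes $a$ and $a/2$. For every other commodity, the computation of Case 2 with $j=2$ shows that $d_i/n_i\le8/7$. Let $L$ be the part of $\hat g_e$ that comes from pieces of sizes $a$ and $a/2$. It is a multiple of $5/36$, and $L\le U+a<50/36$, so $L\le5/4$. Therefore

$$f_e\le\tfrac65L+\tfrac87(\hat g_e-L)\le\tfrac87\big(U+\tfrac5{18}\big)+\tfrac2{35}\cdot\tfrac54\le\tfrac{193}{126}U,$$

where the last step uses $U\ge1$. Finally, $193/126<23/15$. $\square$

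## 3. Lower bounds

The leading terms in Theorem 2.4 and Corollary 2.7 are best possible relative to the fractional flow, as a standard example shows. Take $m$ two-edge paths from $s$ to $t$, all with unit capacities. Place a demand of $1-1/m$ at each middle vertex and a demand of 1 at $t$. There is a fractional flow that puts exactly one unit on each edge leaving $s$. Every $b$-splittable flow puts at least $1+1/b-1/m$ on one of these edges.

We now show that costs force an overload strictly above $d_{\max}/b$. The construction uses many copies of Rybin's gadget [10], shared among the commodities. Fix $b\ge2$ and set

$$\eta=\frac1{120b^2},\qquad\sigma=1-4b\eta=1-\frac1{30b}.$$

There are three types of commodities, where $N$ is a positive integer that makes all three counts integers:

- $N/(3b)$ commodities of type A, each with demand $b$;
- $(\sigma-\frac12)N/(b-\frac16)$ commodities of type B, each with demand $b-\frac16$;
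- $\sigma N/b$ commodities of type C, each with demand $b$.

Each type has a hub $h_A$, $h_B$ or $h_C$. Each commodity has its own sink, which is entered by $b/\eta$ parallel edges from the hub of its type. For $n=1,\dots,N$, copy $n$ has vertices $x_n,y_n,z_n,w_n$. Its edges are those of the following four paths, which also define $f^0$.

| path | flow |
|---|---|
| $s,x_n,y_n,h_A$ | $1/3$ |
| $s,x_n,y_n,z_n,h_B$ | $\sigma-1/2$ |
| $s,x_n,y_n,z_n,w_n,h_C$ | $1/6$ |
| $s,x_n,w_n,h_C$ | $\sigma-1/6$ |

Beyond the hubs, each demand is spread evenly over its parallel edges, so each of these carries at most $\eta$. The edges $(x_n,w_n)$ cost 1 and all others cost 0. Thus $d_{\max}=b$ and $c(f^0)=(\sigma-\frac16)N$.

Let $f$ be any $b$-splittable flow with $f_e\le f^0_e+1+\eta$ on every edge. Because of its last edge, each path of $f$ carries at most $1+2\eta$. Since $(b-1)(1+2\eta)<b-\frac16$, every commodity uses exactly $b$ paths. A path of type A or C carries at least

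$$\ell=b-(b-1)(1+2\eta)=1-2(b-1)\eta,$$

and a path of type B carries at least $\ell-\frac16$. Note that

$$2\ell>\sigma+1+\eta\qquad\text{and}\qquad\ell>\sigma. \tag{4}$$

Every path passes through exactly one copy. Let $A_n,B_n,C_n$ count the paths of each type in copy $n$, and let $C'_n\le C_n$ count those of type C that visit $z_n$. By (4), four edges of the copy impose the following restrictions.

- The edge $(w_n,h_C)$ has fractional flow $\sigma$, so $C_n\le1$.
- The edge $(x_n,y_n)$ has fractional flow $\sigma$, so $A_n+C'_n\le1$.
- The edge $(y_n,z_n)$ has fractional flow $\sigma-\frac13$. Two paths would carry at least $2\ell-\frac13$, so $B_n+C'_n\le1$.
- The edge $(s,x_n)$ has fractional flow $2\sigma-\frac16$. One path of each type would carry at least $3\ell-\frac16$ in total, so $A_n,B_n,C_n$ are not all 1.

If $C'_n=1$, then $A_n=B_n=0$ and $C_n=1$. If $C'_n=0$, then $A_n+B_n+C_n\le2$. In both cases

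$$A_n+B_n+C_n+C'_n\le2. \tag{5}$$

As every commodity has $b$ paths,

$$\sum_nA_n=\frac N3,\qquad\sum_nB_n=\Big(\sigma-\frac12\Big)\Big(1+\frac1{6b-1}\Big)N,\qquad\sum_nC_n=\sigma N.$$

Summing (5) over the copies and using $\sigma-\frac12\ge\frac{29}{60}$, we obtain

$$\frac1N\sum_nC'_n\le\frac16+\frac1{15b}-\frac{\sigma-1/2}{6b-1}<\frac16-\frac1{72b}.$$

The type C paths that visit some $z_n$ therefore carry less than $(1+2\eta)(\frac16-\frac1{72b})N$ in total, which is below $N/6$. The rest of the type C demand $\sigma N$ uses edges of cost 1. Hence $c(f)>(\sigma-\frac16)N=c(f^0)$, and our last result follows.

**Theorem 3.1.** *For every $b\ge2$ there is an acyclic instance with a fractional flow $f^0$ such that every $b$-splittable flow $f$ with $c(f)\le c(f^0)$ has an edge $e$ with*

$$f_e>f^0_e+\Big(\frac1b+\frac1{120b^3}\Big)d_{\max}.$$

Theorem 3.1 measures overload against $f^0$. It does not exclude congestion $1+1/b$ under the no-bottleneck assumption. Together with (2), it places the best cost-preserving additive error, as a multiple of $d_{\max}$, between $\frac1b+\frac1{120b^3}$ and $\frac1b+O(\log b/b^2)$.
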